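# The Optimal Convergence Factor of Two-Stage Iterative Procedures When the Field of Values Excludes the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system $Ax=b$ is preconditioned by $M$, and each system in $M$ is solved by an arbitrary inner iteration which reduces its residual by a factor $\delta<1$. Suppose that the field of values of $AM^{-1}$, in the inner product used for these residuals, lies in a known compact convex set that excludes the origin. Let $\rho$ be the optimal convergence factor for this set when the solves are exact. We prove that the best factor per inner solve that a deterministic method using products with $A$ and $M$ can guarantee, independently of the dimension, is exactly $(\rho+\delta)/(1+\rho\delta)$. An explicit iteration attains it, with short recurrences for symmetric and symmetric/skew-symmetric splittings. In the worst case over inner solvers, varying $\delta$ does not reduce the leading term of the total work.

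## 0. Introduction

Let

$$Ax=b \tag{0.1}$$

be a nonsingular linear system, and let $A=M-N$ be a splitting with $M$ nonsingular. A two-stage procedure treats (0.1) by an outer iteration preconditioned by $M$. It passes each system $Mz=s$ to an inner iteration, which returns some $z$ with

$$\|s-Mz\|\le\delta\|s\|. \tag{0.2}$$

Nothing else is assumed about $z$. It may depend nonlinearly on $s$, and in a different way at every step.

Golub and Overton (1981) asked how the outer rate of convergence depends on $\delta$, and which $\delta$ minimizes the total work. They also suggested choosing $\delta$ dynamically. For the second-order Richardson method, whose factor with exact solves is $\rho$, they obtained the factor

$$\rho+\varepsilon/2+(\rho\varepsilon+\varepsilon^2/4)^{1/2},$$

where $\varepsilon$ is proportional to $\delta$. With the usual parameters $\varepsilon\ge\delta$, so this guarantees convergence only if $\delta<(1-\rho)^2$.

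Here we answer these questions with the outer iteration itself left free. Assume that the field of values of $AM^{-1}$ lies in a compact convex set $\Omega$, with $0\notin\Omega$, and let $\rho$ be the asymptotic convergence factor of $\Omega$. Put

$$\sigma=\sigma(\delta)=\frac{\rho+\delta}{1+\rho\delta},\qquad\text{that is,}\qquad \frac{1+\sigma}{1-\sigma}=\frac{1+\rho}{1-\rho}\cdot\frac{1+\delta}{1-\delta}. \tag{0.3}$$

Consider deterministic methods that make $k$ inner solves and any number of products with $A$ and $M$, that number being independent of the dimension. We show that the smallest relative error they can guarantee, in an energy norm, lies between

$$\sigma^k\qquad\text{and}\qquad 7(\sigma/\rho)^2\,\sigma^k \tag{0.4}$$

(Theorems 1 and 2). Thus every $\delta<1$ is admissible. However ill-conditioned the problem, inexact solves need only lengthen the outer iteration by a factor of about $(1+\delta)/(1-\delta)$ when $\rho$ is near one.

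The lower bound also covers adaptively chosen tolerances, and so determines the least total work (Theorem 3). Section 2 gives short recurrences for the two classes of splittings studied by Golub and Overton. Section 3 shows that (0.3) also applies when a positive definite $M$ has a symmetric splitting of its own, as in their experiments.

Earlier analyses concern particular outer iterations. Golub and Overton (1988) treat the Chebyshev method, and Giladi, Golub and Keller (1998) find for that method that a constant tolerance is best among slowly varying ones. See Golub and Ye (1999), Notay (2000) and Knyazev and Lashuk (2007) for conjugate gradients. For flexible GMRES, Güttel and Nyman (2026a) give a sharp bound when $M=A$. Their second paper (2026b) proves geometric convergence from a field of values hypothesis when the tolerance is small enough.

The expression (0.3) is known for steepest descent with inexact directions, with the unaccelerated factor in place of $\rho$; see de Klerk, Glineur and Taylor (2017). Vasin and Gasnikov (2026) show that a fixed relative error rules out the classical accelerated rate for methods that see only a perturbed gradient. This does not conflict with (0.4), because a two-stage method can also multiply by $M$.

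Several ingredients are borrowed. Iterations derived from a conformal map are described by Eiermann, Niethammer and Varga (1985). For $\delta=0$, upper bounds of the type (0.4) are due to Beckermann (2005), and Chen et al. (2026) give lower bounds for general algorithms. Starting an inner iteration from earlier outer iterates is an old idea; see Nichols (1973) and Lin, Mairal and Harchaoui (2018). Our energy argument belongs to passivity theory, whose use for iterative methods is discussed by Lessard, Recht and Packard (2016). The lower bound combines a Bernstein–Walsh argument with the adversary construction of Nemirovsky (1992).

We write $\langle\cdot,\cdot\rangle$ for a fixed inner product on $\mathbb C^n$, and $\|\cdot\|$ for its norm, which is the norm in (0.2). Adjoints, the notation $\operatorname{Re}X=(X+X^*)/2$, and fields of values refer to this inner product. It may be the Euclidean one. If $M$ is Hermitian positive definite it may also be the $M^{-1}$ inner product, and (0.2) then bounds the $M$-norm of the inner error, which is what conjugate gradients minimize. Arithmetic is exact.

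## 1. General splittings

Let $B=AM^{-1}$ have its field of values in a compact convex set $\Omega$ which has more than one point and does not contain $0$. Let $\psi$ map the unit disc conformally onto the complement of $\Omega$ in the extended plane, normalized by

$$\psi(0)=\infty,\qquad \psi(\rho)=0,\qquad 0<\rho<1 .$$

This defines $\rho$.

We call a matrix function $P(\xi)$, analytic for $|\xi|<1$, a *passive scheme with factor $\rho$* if, for some scalar $\nu$,

$$P(0)=I,\qquad \operatorname{Re}P(\xi)\ge0,\qquad P(\rho)=\nu B. \tag{1.1}$$

By the minimum principle, $\operatorname{Re}P(\xi)$ is then positive definite throughout the disc. We may therefore define $H=\operatorname{Re}(\nu B)$ and the energy norm

$$\|e\|_E^2=\langle HMe,Me\rangle=\operatorname{Re}\big(\nu\langle Ae,Me\rangle\big).$$

**Lemma 1.** The function

$$P(\xi)=\frac{B-\psi(\xi)I}{\xi\psi'(\xi)} \tag{1.2}$$

is a passive scheme with factor $\rho$, and $\nu=1/(\rho\psi'(\rho))$.

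*Proof.* Since $\psi$ is conformal with a simple pole at $0$, only the inequality in (1.1) needs proof. Let $\lambda\in\Omega$ and $t\ge1$. By convexity, $\xi\mapsto\psi^{-1}(\lambda+t(\psi(\xi)-\lambda))$ maps the disc into itself and fixes $0$. By Schwarz's lemma its modulus is at most $|\xi|$. Differentiation at $t=1$ gives $\operatorname{Re}[(\lambda-\psi(\xi))/(\xi\psi'(\xi))]\ge0$. Now take $\lambda=\langle Bv,v\rangle$ with $\|v\|=1$. $\square$

Given any passive scheme, write $Q(\xi)=(P(\xi)-I)/\xi$.

**Method 1.** Let $0\le\delta<1$, let $\sigma$ be given by (0.3), and define $\eta$ and the matrices $C_j$ by

$$\eta=\frac{1-\delta^2}{(1+\rho\delta)^2},\qquad \rho\,Q\Big(\frac{\sigma\tau-\delta}{1-\delta\sigma\tau}\Big)=\sum_{j\ge0}C_j\tau^j .$$

Set $x_k=0$ for $k\le0$. For $k=0,1,\dots$, form

$$\begin{aligned}
v_k&=\sum_{j=0}^kC_jMx_{k-j},\\
f_k&=(1-\eta)Mx_k+\eta\big[(1-\sigma^{2k+2})\nu b-v_k\big],\\
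\bar x_k&=x_k+\sigma^2(x_k-x_{k-1}).
\end{aligned} \tag{1.3}$$

Apply the inner iteration to the system with matrix $M$ and right-hand side $f_k$, starting from $\bar x_k$. Accept any $x_{k+1}$ such that

$$\|f_k-Mx_{k+1}\|\le\delta\,\|f_k-M\bar x_k\|. \tag{1.4}$$

Condition (1.4) is (0.2) with $s=f_k-M\bar x_k$ and $z=x_{k+1}-\bar x_k$. For the scheme (1.2), each $C_jM$ is a linear combination of $M$ and $A$. A step then requires one inner solve and one new product with each of $M$ and $A$. A nonzero initial guess is handled by applying the method to the residual equation.

### 1.1 Convergence analysis

Assume for now that $\delta>0$, so that $\max(\rho,\delta)<\sigma<1$. Put $c=1/(\eta\rho)$ and $\beta=2c\delta/(1-\delta^2)$. From (0.3),

$$1-\sigma\delta=\eta(1+\rho\delta),\qquad 1-\sigma^2=\eta(1-\rho^2),\qquad c(1-\sigma\delta)(\sigma-\delta)=1-\delta^2. \tag{1.5}$$

Let $s_k=f_k-M\bar x_k$ and $q_k=Mx_{k+1}-f_k$, so that $\|q_k\|\le\delta\|s_k\|$. We use the formal power series

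$$s=\sum_{k\ge0}\sigma^{-k}s_k\zeta^k,\qquad q=\sum_{k\ge0}\sigma^{-k}q_k\zeta^k,\qquad D=\sum_{k\ge0}\sigma^{-k}Mx_k\zeta^k,$$

and the abbreviations

$$\xi=\frac{\zeta-\delta}{1-\delta\zeta},\qquad p(\zeta)=(1-\sigma\zeta)(\zeta-\sigma),\qquad g_0=\frac{\sigma(1-\sigma^2)}{\rho},\qquad g=g_0\nu b .$$

The definitions (1.3) give

$$\zeta(s+q)=-pD,\qquad s=-\frac{\eta\rho}{p}\,g-\big[\eta+\sigma^2-\sigma\zeta+\eta\rho\,Q(\xi)\big]D. \tag{1.6}$$

We shall express everything in terms of

$$Y=\delta s+\zeta q=-pD-(\zeta-\delta)s. \tag{1.7}$$

By (1.5), $-p+(\zeta-\delta)(\eta+\sigma^2-\sigma\zeta)=\eta\rho(1-\delta\zeta)$. Also $(\zeta-\delta)Q(\xi)=(1-\delta\zeta)(P(\xi)-I)$. Substituting (1.6) in (1.7), we find

$$Y=\eta\rho(1-\delta\zeta)P(\xi)D+\eta\rho(\zeta-\delta)g/p .$$

Hence, with $G=P^{-1}$,

$$D=G(\xi)\Big[\frac{cY}{1-\delta\zeta}-\frac{\xi g}{p}\Big]. \tag{1.8}$$

Now $\delta s-\zeta q=2\delta s-Y$, and (1.7) expresses $s$ in terms of $D$ and $Y$. Therefore

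$$\delta s-\zeta q=-\Big[\frac{\zeta+\delta}{\zeta-\delta}+\frac{2c\delta\,p\,G(\xi)}{(\zeta-\delta)(1-\delta\zeta)}\Big]Y+\frac{2\delta\,G(\xi)g}{1-\delta\zeta}. \tag{1.9}$$

To decompose these expressions we need two partial fraction expansions.

**Lemma 2.** Let $|u|=1$, $u_0=(u-\delta)/(1-\delta u)$ and $\Lambda=|1-\sigma u|^2$. Put

$$\Gamma(\zeta)=\frac{1+\xi u_0}{1-\xi u_0}=-1+\frac{2(1-\delta\zeta)(1-\delta u)}{(1-\delta^2)(1-\zeta u)}. \tag{1.10}$$

Then

$$\frac{\zeta+\delta}{\zeta-\delta}+\frac{2c\delta\,p\,\Gamma}{(\zeta-\delta)(1-\delta\zeta)}=\frac{1+\delta\zeta}{1-\delta\zeta}+\beta\Lambda\,\frac{1+\zeta u}{1-\zeta u}+\beta\sigma(\bar u-u), \tag{1.11}$$

$$\frac{g_0\,\xi\,\Gamma}{p}+\frac{\sigma\Gamma(\sigma)}{\sigma-\zeta}=\frac{g_0c\delta}{1-\delta\zeta}+\frac{2g_0(1-\delta u)^2}{(1-\delta^2)\Lambda(1-\zeta u)}-\frac{\sigma^2}{\rho^2}\,\frac{\overline{\Gamma(\sigma)}}{1-\sigma\zeta}. \tag{1.12}$$

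*Proof.* All poles are at most simple, and we compare residues. The values required are

$$p(\delta)=\delta^2p(1/\delta)=-(1-\delta^2)/c,\qquad p(\bar u)=\bar u\Lambda,\qquad \bar u-\delta=\bar u(1-\delta u),$$

$$\xi(\sigma)=\rho,\quad \xi(1/\sigma)=1/\rho,\quad \Gamma(\delta)=1,\quad \Gamma(1/\delta)=-1,\quad \Gamma(1/\sigma)=-\overline{\Gamma(\sigma)} .$$

On the left of (1.11) the pole at $\delta$ cancels. The remaining principal parts are $2/(1-\delta\zeta)$ and $2\beta\Lambda/(1-\zeta u)$, as on the right. Both sides are bounded at infinity, so they differ by a constant. Their values at $\zeta=0$ are

$$-1+\frac{2c\sigma(1+\delta^2)}{1-\delta^2}-2\beta\sigma u\qquad\text{and}\qquad 1+\beta(1+\sigma^2)-2\beta\sigma u,$$

and these agree by the last identity in (1.5).

On the left of (1.12) the pole at $\sigma$ cancels. The principal parts at $1/\delta$, $\bar u$ and $1/\sigma$ are the three terms on the right, and both sides vanish at infinity. $\square$

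We have $G(0)=I$ and $\operatorname{Re}G\ge0$. By the Riesz–Herglotz and Naimark theorems (see Sz.-Nagy and Foias (1970, Chapter I)), any analytic function on the disc with these properties has the form

$$G(\xi)=V^*(I+\xi U_0)(I-\xi U_0)^{-1}V,$$

where $V$ is an isometry into a Hilbert space and $U_0$ is unitary. Define the unitary operator $U=(U_0+\delta I)(I+\delta U_0)^{-1}$. From now on let

$$\Lambda=(I-\sigma U)^*(I-\sigma U),\qquad \|w\|_\Lambda=\|(I-\sigma U)w\|.$$

By the spectral theorem, (1.10)–(1.12) hold with $U$ in place of $u$.

Introduce the two series

$$y=\frac{Y+\delta g}{1-\delta\zeta},\qquad w=(I-\zeta U)^{-1}(VY+w^0),\qquad\text{where } w^0=-c^{-1}\Lambda^{-1}(I-\delta U)Vg. \tag{1.13}$$

Applying (1.11) to the first term of (1.9), and (1.10) to the second, we obtain

$$\delta s-\zeta q=-(2y-Y)-\beta V^*\Lambda(2w-VY)-\beta\sigma V^*(U^*-U)VY. \tag{1.14}$$

Since $Mx=G(\rho)\nu b$, the series with coefficients $\sigma^{-k}M(x-x_k)$ is $\sigma G(\rho)\nu b/(\sigma-\zeta)-D$. We insert (1.8), apply (1.10) to the term in $Y$, and apply (1.12) to the terms in $b$. Writing $y_k,w_k,Y_k$ for the coefficients of $y,w,Y$, we get

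$$\sigma^{-k}M(x-x_k)=cy_k-\frac{2c}{1-\delta^2}V^*(I-\delta U)w_k-\frac{\sigma^{k+2}}{\rho^2}G(\rho)^*\nu b. \tag{1.15}$$

The stopping rule (1.4) enters only through the next lemma.

**Lemma 3.** For every $k\ge0$,

$$\|y_k\|^2+\beta\|w_k\|_\Lambda^2\le\delta^2\|g\|^2+\beta\|w^0\|_\Lambda^2 .$$

*Proof.* Write $\hat s_k=\sigma^{-k}s_k$ and $\hat q_k=\sigma^{-k}q_k$, with $\hat q_{-1}=0$. Take the coefficient of $\zeta^k$ in (1.14), and form the real part of its inner product with $Y_k=\delta\hat s_k+\hat q_{k-1}$. The operator in the last term of (1.14) is skew-adjoint and contributes nothing. Thus

$$\mathcal E_k:=\delta^2\|\hat s_k\|^2+\|y_k\|^2+\beta\|w_k\|_\Lambda^2=\|\hat q_{k-1}\|^2+\|y_k-Y_k\|^2+\beta\|w_k-VY_k\|_\Lambda^2 .$$

For $k=0$ the right side equals $\delta^2\|g\|^2+\beta\|w^0\|_\Lambda^2$. For $k\ge1$, (1.13) gives $y_k-Y_k=\delta y_{k-1}$ and $w_k-VY_k=Uw_{k-1}$. Since $U$ preserves $\|\cdot\|_\Lambda$ and $\|\hat q_{k-1}\|\le\delta\|\hat s_{k-1}\|$, it follows that $\mathcal E_k\le\mathcal E_{k-1}$. $\square$

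It remains to pass to the energy norm. Write $\|v\|_H^2=\langle Hv,v\rangle$, and let

$$R=\operatorname{Re}G(\rho)=G(\rho)^*HG(\rho)=G(\rho)HG(\rho)^* .$$

These two factorizations give

$$\langle R\nu b,\nu b\rangle=\|x\|_E^2=\|G(\rho)^*\nu b\|_H^2. \tag{1.16}$$

If $\nu B=H+S$ with $S$ skew-adjoint, then $R^{-1}=H+S^*H^{-1}S\ge H$. Next consider the normal operator

$$L=(I-\delta U)(I-\sigma U)^{-1}=(1+\rho\delta)(I-\rho U_0)^{-1}.$$

The representation of $G$ shows that

$$V^*L^*LV=V^*LL^*V=\frac{(1+\rho\delta)^2}{1-\rho^2}\,R,\qquad R\ge\frac{1-\rho^2}{(1+\rho)^2}\,I. \tag{1.17}$$

Put $\Theta=2\rho+\delta(1+\rho)^2$. We have $\|w^0\|_\Lambda=c^{-1}\|LVg\|$ and $\beta c^{-2}(1+\rho\delta)^2=2\rho\delta$. Hence (1.16) and (1.17) give

$$\delta^2\|g\|^2+\beta\|w^0\|_\Lambda^2\le\frac{g_0^2\,\delta\,\Theta}{1-\rho^2}\,\|x\|_E^2. \tag{1.18}$$

By $H\le R^{-1}$ and (1.17), the first two terms on the right of (1.15) together have $H$-norm at most

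$$\frac{c}{\sqrt{1-\rho^2}}\Big[(1+\rho)\|y_k\|+\frac{2(1+\rho\delta)}{1-\delta^2}\|w_k\|_\Lambda\Big]\le\frac{c\sqrt{\Theta/\delta}}{\sqrt{1-\rho^2}}\Big(\|y_k\|^2+\beta\|w_k\|_\Lambda^2\Big)^{1/2}.$$

Here we used the Cauchy–Schwarz inequality and $4(1+\rho\delta)^2/(\beta(1-\delta^2)^2)=2\rho/\delta$. By Lemma 3, (1.18) and (1.5), this is at most

$$\frac{cg_0\Theta}{1-\rho^2}\|x\|_E=\frac{\sigma\Theta}{\rho^2}\|x\|_E .$$

The norm of the last term of (1.15) is given by (1.16), and $\Theta\le6\sigma$. Finally, exact solves satisfy (1.4) for every $\delta>0$, and the resulting iterates depend continuously on $\delta$. The case $\delta=0$ therefore follows by taking a limit. We have proved the following.

**Theorem 1.** Let $P$ be a passive scheme with factor $\rho$, for example (1.2), and let $0\le\delta<1$. Whatever inner iteration is used to satisfy (1.4), the iterates of Method 1 obey

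$$\|x-x_k\|_E\le\frac{\sigma}{\rho^2}\big(2\rho+\delta(1+\rho)^2+\sigma^{k+1}\big)\,\sigma^k\|x\|_E\le7\Big(\frac\sigma\rho\Big)^2\sigma^k\|x\|_E. \qquad\square$$

### 1.2 A lower bound

By a *procedure* we mean a deterministic algorithm, defined in every dimension, which is given $b$ and $\Omega$. It learns about $A$ and $M$ only through two operations:

(i) it chooses a vector $v$, and receives $Av$ and $Mv$;

(ii) it chooses a vector $s$ and a tolerance $\delta$ from a fixed finite set $\mathcal D\subset[0,1)$, and receives a $z$ satisfying (0.2).

After at most $T$ operations it returns a vector $\tilde x$. The bound $T$ is arbitrary, but does not depend on the dimension. All choices, including the tolerances, may depend in any way on earlier answers, and the vectors need not lie in any Krylov space. The inexact Richardson and Chebyshev methods, flexible conjugate gradients and flexible GMRES are examples. So is Method 1 with the scheme (1.2). The energy norm is formed with the $\nu$ of Lemma 1.

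The inner solvers of our example are built from the functions

$$W_\delta(\xi)=\frac{(1-\delta^2)\,\xi}{\xi+\delta}.$$

On the unit circle, $|1-W_\delta|=\delta\,|1+\delta\xi|/|\xi+\delta|=\delta$. Since $\Omega$ is convex, $\psi$ extends continuously to the circle, where it takes values in $\Omega$. For a list of tolerances $\delta_1,\dots,\delta_k$, let $\mathcal R$ be the span of the functions

$$\psi^a\prod_{j\in J}W_{\delta_j},\qquad J\subset\{1,\dots,k\},\quad 1\le a\le|J|. \tag{1.19}$$

**Lemma 4.** There are finitely many points $\xi_m$ on the unit circle, and positive weights $\pi_m$ with sum $1$, with the following property. For every list of at most $T$ tolerances from $\mathcal D$, and every $\varphi\in\mathcal R$,

$$\sum_m\pi_m|1-\varphi(\xi_m)|^2\ge\prod_{j=1}^k\sigma(\delta_j)^2 .$$

*Proof.* Consider

$$F(\xi)=(1-\varphi(\xi))\prod_{j=1}^k\frac{\xi+\delta_j}{1+\delta_j\xi}.$$

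Each product $(\xi+\delta_j)W_{\delta_j}$ is a multiple of $\xi$, and $\psi^a$ has a pole of order $a\le|J|$ at $0$. So $F$ is analytic in the disc and continuous on its closure. On the circle $|F|=|1-\varphi|$. Since $\psi(\rho)=0$, we have $F(\rho)=\prod_j\sigma(\delta_j)$.

All these functions $F$ lie in one finite-dimensional space. Evaluation at $\rho$ is an average of boundary values, by the Poisson formula. Carathéodory's theorem on convex hulls therefore gives points and weights with $\sum_m\pi_mF(\xi_m)=F(\rho)$ for all of them. The Cauchy–Schwarz inequality completes the proof. $\square$

**Theorem 2.** Let the inner product be the Euclidean or the $M^{-1}$ inner product. For every procedure and every $\varepsilon>0$ there are a problem (0.1) and linear inner solvers satisfying (0.2) such that

$$\|x-\tilde x\|_E\ge(1-\varepsilon)\prod_{j=1}^k\frac{\rho+\delta_j}{1+\rho\delta_j}\;\|x\|_E ,$$

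where $\delta_1,\dots,\delta_k$ are the tolerances that the procedure uses on this problem. The matrix $M$ is Hermitian positive definite and commutes with $A$, and $AM^{-1}$ is normal with eigenvalues in $\Omega$. If $\Omega$ is symmetric about the real axis, the same holds for real procedures, with real data.

*Proof.* We first construct a diagonal problem on which extra products are of no use. Its coordinates are indexed by pairs $(i,m)$ with $-T\le i\le T+1$. For a large $t$, define the matrices and the inner solvers by

$$M^\circ=\operatorname{diag}(t^{2i}),\qquad A^\circ=\operatorname{diag}(t^{2i}\psi(\xi_m)),\qquad S^\circ_\delta=\operatorname{diag}(t^{-2i}W_\delta(\xi_m)).$$

Then $z=S_\delta^\circ s$ satisfies (0.2) in either inner product. In both cases the squared energy norm is a sum of squares with positive weights. We can therefore choose $x^\circ$ so that, for every diagonal matrix $\Phi$,

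$$\|\Phi x^\circ\|_E^2=\sum_{i,m}t^{-2i^2}\pi_m|\Phi(i,m)|^2 .$$

Let $b^\circ=A^\circ x^\circ$.

With a sequence of operations we associate subspaces $\mathcal V_0\subset\mathcal V_1\subset\cdots$, starting from $\mathcal V_0=\operatorname{span}\{b^\circ\}$. Operation (i) replaces $\mathcal V$ by $\mathcal V+A^\circ\mathcal V+M^\circ\mathcal V$. Operation (ii) replaces it by $\mathcal V+S_\delta^\circ\mathcal V$.

The final subspace is spanned by vectors obtained from $x^\circ$ by multipliers $t^{2ri}\psi^a\prod_{j\in J}W_{\delta_j}$. Here $r+|J|$ is the number of factors $A^\circ$ or $M^\circ$, including the one in $b^\circ$. Hence $1\le a\le r+|J|$ and $-T\le r\le T+1$. Every $v$ in the final subspace thus satisfies $x^\circ-v=\Phi x^\circ$, with

$$\Phi(i,m)=1-\sum_rt^{2ri}\varphi_r(\xi_m),\qquad \varphi_0\in\mathcal R .$$

Let $d_r$ be the vector with components $t^{-(i-r)^2}$. For fixed $m$, the vector with components $t^{-i^2}\Phi(i,m)$ is $(1-\varphi_0(\xi_m))d_0$ plus a combination of the $d_r$ with $r\ne0$. As $t\to\infty$ the $d_r$ tend to the coordinate vectors. Fix $t$ so large that the Euclidean distance from $d_0$ to the span of the others is at least $(1-\varepsilon)\|d_0\|_2$. Since $\|x^\circ\|_E=\|d_0\|_2$, Lemma 4 gives

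$$\|x^\circ-v\|_E\ge(1-\varepsilon)\prod_j\sigma(\delta_j)\,\|x^\circ\|_E. \tag{1.20}$$

We now hide this problem in a space whose dimension is larger by $T+1$. In the rest of the proof, adjoints and orthogonality are Euclidean. For an isometry $Z$ into the larger space, put $\Pi=I-ZZ^*$, fix $\lambda\in\Omega$, and let

$$M=ZM^\circ Z^*+\Pi,\qquad A=ZA^\circ Z^*+\lambda\Pi,\qquad S_\delta=ZS_\delta^\circ Z^*+\Pi,\qquad b=Zb^\circ .$$

These data have the stated structure for every $Z$.

We choose $Z$ while the procedure runs, beginning with any isometry on $\mathcal V_0$. At the $l$-th operation, extend $Z$ isometrically to $\mathcal V_l$, mapping $\mathcal V_l\ominus\mathcal V_{l-1}$ to vectors orthogonal to all those submitted so far. When $\tilde x$ is returned, complete $Z$ using directions orthogonal to $\tilde x$ and to all submitted vectors. The extra dimensions leave room for this.

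For the completed $Z$, the $l$-th submitted vector $v$ satisfies $Z^*v\in\mathcal V_{l-1}$. Its answer depends only on the restriction of $Z$ to $\mathcal V_l$, so the answers given during the run are correct for the final problem. Likewise $Z^*\tilde x$ lies in the final subspace. The squared energy norm splits over the range of $Z$ and its complement. Hence $\|x-\tilde x\|_E\ge\|x^\circ-Z^*\tilde x\|_E$, and (1.20) applies.

If $\Omega$ is symmetric, then $\nu$ is real. Regard the diagonal problem as a real problem of twice the size, which only adds the conjugate eigenvalues, and take $Z$ and $\lambda$ real. $\square$

Theorems 1 and 2, with $\mathcal D=\{\delta\}$, establish (0.4).

### 1.3 Optimal tolerances

Suppose that an inner solve with tolerance $\delta\in\mathcal D$ costs $m(\delta)>0$, where the function $m$ is arbitrary. Let $W$ be the total cost of the inner solves, and let $\delta_*$ attain

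$$\overline W=\min_{\delta\in\mathcal D}\frac{m(\delta)}{-\log\sigma(\delta)}.$$

Suppose that a procedure always achieves $\|x-\tilde x\|_E\le\gamma\|x\|_E$. On the problem of Theorem 2,

$$W=\sum_jm(\delta_j)\ge\overline W\sum_j\big(-\log\sigma(\delta_j)\big)\ge\overline W\log\frac{1-\varepsilon}{\gamma}.$$

Letting $\varepsilon\to0$, and using Theorem 1 for the converse, we obtain the following.

**Theorem 3.** Let $0<\gamma<1$, and let the inner product be as in Theorem 2. Take the worst case over all problems with field of values in $\Omega$ and all inner solvers satisfying (0.2). Every procedure that guarantees relative error $\gamma$ has worst-case cost at least $\overline W\log(1/\gamma)$, however it chooses its tolerances from $\mathcal D$. Method 1 with the constant tolerance $\delta_*$ guarantees this error at a cost

$$W\le\overline W\log(C/\gamma)+m(\delta_*),\qquad C=7\,(\sigma(\delta_*)/\rho)^2. \qquad\square$$

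In the cost model of Golub and Overton, each inner step reduces the inner residual by a factor $\theta$, so that $m(\theta^j)=j$. For $0\le a,a'\le1$, expansion gives

$$\sigma(aa')-\sigma(a)\sigma(a')=\frac{\rho(1-\rho)(1-a)(1-a')(1-aa')}{(1+\rho a)(1+\rho a')(1+\rho aa')}\ge0 .$$

Thus $\sigma(\theta^j)\ge\sigma(\theta)^j$, and one inner step per outer step is optimal. As $\gamma\to0$, the least total number of inner steps is asymptotic to

$$\frac{\log(1/\gamma)}{\log\big((1+\rho\theta)/(\rho+\theta)\big)}.$$

## 2. Symmetric and symmetric/skew-symmetric splittings

Let $M$ be symmetric positive definite, and use the $M^{-1}$ inner product. The field of values of $B$ is then the Euclidean field of values of $M^{-1/2}AM^{-1/2}$. A Euclidean tolerance $\delta_2$ implies (0.2) with $\delta=\delta_2\operatorname{cond}(M)^{1/2}$, and may be used when this number is less than one.

If $A$ is symmetric positive definite, take $\Omega=[\mu_{\min},\mu_{\max}]$ and $\kappa=\mu_{\max}/\mu_{\min}>1$. Put

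$$\chi=1,\qquad \alpha=\frac{2}{\mu_{\max}+\mu_{\min}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

If instead $N$ is skew-symmetric, and the eigenvalues of $M^{-1}N$ have modulus at most $\ell$, take $\Omega=[1-i\ell,1+i\ell]$ with $\ell>0$. Put

$$\chi=-1,\qquad \alpha=1,\qquad \rho=\frac{\ell}{1+\sqrt{1+\ell^2}}.$$

In both cases $\alpha$ and $\omega=1+\chi\rho^2$ are the classical Richardson parameters, and

$$\psi(\xi)=\frac1\alpha\Big(1-\frac\rho\omega\big(\xi^{-1}+\chi\xi\big)\Big),\qquad \nu=\frac{\alpha\omega}{2-\omega},\qquad \rho\,Q(\xi)=\frac{2\chi\rho\,\xi I-\omega(I-\alpha B)}{1-\chi\xi^2}.$$

Since $Q$ is rational, the sum defining $v_k$ in (1.3) reduces to a three-term recurrence. Put $h_k=x_k-\delta\sigma x_{k-1}$ and $v_{-1}=v_{-2}=0$. Clearing denominators gives

$$\begin{aligned}(1-\chi\delta^2)v_k={}&2(1-\chi)\delta\sigma v_{k-1}+(\chi-\delta^2)\sigma^2v_{k-2}\\&+2\chi\rho M(\sigma h_{k-1}-\delta h_k)-\omega(M-\alpha A)(h_k-\delta\sigma h_{k-1}).\end{aligned} \tag{2.1}$$

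Method 1 then uses real arithmetic and a fixed number of vectors. For $\delta=0$ it is the second-order Richardson method, apart from its start and the factor $1-\sigma^{2k+2}$ in (1.3).

Up to a constant, the energy norm is the $A$-norm in the first case and the $M$-norm in the second. Since $-\log\sigma\ge2(1-\sigma)/(1+\sigma)$, relative error $\gamma$ is reached once the number of outer steps is at least

$$\frac{1+\delta}{1-\delta}\cdot\frac{\sqrt\kappa}{2}\,\log\frac C\gamma\qquad\text{or}\qquad\frac{1+\delta}{1-\delta}\cdot\frac{\ell+\sqrt{1+\ell^2}}{2}\,\log\frac C\gamma,$$

respectively, where $C=7(\sigma/\rho)^2$.

For these two sets $\Omega$, the problems constructed in Theorem 2 have $A$ symmetric and $N$ skew-symmetric, respectively. The factor $\sigma$ is therefore optimal within each class. Products with $A^T$ cannot improve it, because $A^T$ equals $A$ or $2M-A$.

## 3. Nested splittings

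In the experiments of Golub and Overton, the inner iteration was the conjugate gradient method for a second splitting $M=M_1-M_2$. Work was measured by the number of solves with $M_1$. Theorem 1 applies to that inner iteration, but Theorem 3 does not bound its cost from below, since it has more structure than (0.2). We now treat this situation directly.

Let $M$ and $M_1$ be Hermitian positive definite, with the eigenvalues of $M_1^{-1}M$ in $[1,\kappa_1]$, where $\kappa_1>1$. Let $\Omega$ be any set as in Section 1 that contains the Euclidean field of values of $M^{-1/2}AM^{-1/2}$. In this section adjoints are Euclidean, and $\|e\|_E^2=\operatorname{Re}(\nu e^*Ae)$. Put

$$\theta=\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1},\qquad \hat\rho=\frac{\rho+\theta}{1+\rho\theta}.$$

**Theorem 4.**(a) There is a passive scheme with factor $\hat\rho$ for the preconditioner $M_1$, in the $M_1^{-1}$ inner product. With this scheme and exact solves with $M_1$, Method 1 satisfies $\|x-x_k\|_E\le3\hat\rho^{\,k}\|x\|_E$. It uses one solve with $M_1$ and one product with each of $A$ and $M$ per step.

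(b) Let operation (ii) be replaced by an exact solve with $M_1$. No procedure that makes at most $k$ such solves can guarantee a relative error smaller than $\hat\rho^{\,k}$ on this class.

*Proof.* Let $F_2(\xi)=P(\xi)M$, with $P$ given by (1.2). Then $F_2(0)=M$ and $F_2(\rho)=\nu A$. Apply Lemma 1 again with $M_1$ in place of $A$ and the interval $[1/\kappa_1,1]$ in place of $\Omega$, and replace $\xi$ by $-\xi$. This gives $F_1$ with $F_1(0)=M$ and $F_1(-\theta)=\nu_1M_1$, where $\nu_1>0$.

Both functions have nonnegative Hermitian part. By the Riesz–Herglotz theorem,

$$F_j(\xi)=\int_{|u|=1}\frac{1+\xi u}{1-\xi u}\,dE_j(u),$$

where $E_1$ and $E_2$ are positive matrix measures of total mass $M$. Define

$$F=a_1F_1+a_2F_2,\qquad a_1(\xi)=\theta(1-\rho\xi)(1-\rho/\xi),\qquad a_2(\xi)=\rho(1+\theta\xi)(1+\theta/\xi).$$

For a function $a(\xi)=a'(\xi+1/\xi)+a''$ and $|u|=1$, we have

$$a(\xi)\frac{1+\xi u}{1-\xi u}=a(u)\frac{1+\xi u}{1-\xi u}+a'\Big(\frac1\xi-\xi\Big)+a'(u-\bar u).$$

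The coefficients $a'$ of $a_1$ and $a_2$ are $-\rho\theta$ and $\rho\theta$, so the middle terms cancel in $F$. The last terms contribute a skew-Hermitian constant. Since $a_1$ and $a_2$ are positive on the circle, $F$ is analytic in the disc and has nonnegative Hermitian part.

With $a_0=(\rho+\theta)(1+\rho\theta)$ we have $F(-\theta)=a_0\nu_1M_1$ and $F(\rho)=a_0\nu A$. Hence

$$\hat P(z)=\frac1{a_0\nu_1}\,F\Big(\frac{z-\theta}{1-\theta z}\Big)M_1^{-1}$$

is a passive scheme with factor $\hat\rho$, and its energy norm is a multiple of $\|\cdot\|_E$. The Taylor coefficients of $\hat PM_1$ are combinations of $A$, $M$ and $M_1$, and $M_1x_k=f_{k-1}$ is already known. Theorem 1 with $\delta=0$ gives (a).

For (b), replace $W_\theta$ in Section 1.2 by

$$\widetilde W(\xi)=\frac{(1+\theta)^2\,\xi}{(\xi+\theta)(1+\theta\xi)} .$$

The product $(\xi+\theta)\widetilde W$ is analytic on the closed disc and vanishes at $0$, which is all that Lemma 4 requires. On the circle $\widetilde W$ takes values in $[1,\kappa_1]$. The solver constructed in Theorem 2 is thus the inverse of an admissible $M_1$, and that proof applies unchanged. $\square$

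We end by noting the limits of these results. The set $\Omega$ must be known and must exclude the origin, so symmetric indefinite problems are not covered. For a general $\Omega$, Method 1 stores all earlier iterates. The lower bounds concern deterministic procedures in large dimension, and the product in Theorem 2 is shown to be attained, up to a constant, only when the tolerance is constant. We have not studied rounding errors or made numerical experiments.
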